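# On the tails of Pitman–Yor random probability measures: An elementary proof of the asymptotic envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Gil-Leyva, Palacios Ramirez and de Carvalho recently obtained almost sure envelopes for the right tail of a Pitman–Yor process with discount $0<\sigma<1$, precision $\theta>-\sigma$ and non-atomic centering. They use transport maps to reach the case $\theta=0$, where two theorems on the paths of stable subordinators apply. We give a short proof of their theorem that needs neither the maps nor any theory of subordinators. Up to a common random factor, the stick-breaking weights are asymptotic to independent variables of order $j^{-1/\sigma}$, and the envelopes then follow from the Borel–Cantelli lemmas and first-moment bounds. The proof uses only the independence of the stick-breaking proportions and the asymptotics of their first two moments. Under these conditions it also gives an integral test for upper envelopes.

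**Keywords** Borel–Cantelli lemma, Heavy tail, Law of the iterated logarithm, Pitman–Yor process, Stick-breaking

## 1 Introduction

The tail of a random probability measure can be very different from the tail of its mean. Doss and Sellke (1982) showed this for the Dirichlet process, whose tail is exponentially thinner than that of its centering. Palacios Ramírez et al. (2025) found that for the normalized $\sigma$-stable process the centering tail is only raised to the power $1/\sigma$, up to logarithmic factors. Gil-Leyva et al. (2026, Theorem 1) extended the latter result to every Pitman–Yor process with positive discount.

In this paper we prove that theorem directly from the stick-breaking definition. The earlier approaches, reviewed in Section 2.1, transfer it from the stable case, where it amounts to Khintchine's integral test and Fristedt's law of the iterated logarithm. Here there is no transfer, and neither of these results is used. One argument covers all $\theta>-\sigma$, and it needs only the textbook facts stated in Appendix A.

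### 1.1 Background on Pitman–Yor processes

Throughout, $P_0$ is a non-atomic probability measure on $\mathbb R_+$. A stick-breaking process with centering $P_0$ has the form

$$
P=\sum_{j=1}^\infty \pi_j\delta_{\xi_j},\qquad \pi_j=\nu_j\prod_{i<j}(1-\nu_i),\qquad \xi_j\overset{\text{iid}}{\sim}P_0, \tag{1.1}
$$

where the proportions $\nu_j\in(0,1)$ are independent of one another and of the atoms. The choice $\nu_j\sim\mathsf{Be}(1-\sigma,\theta+j\sigma)$, with $0\le\sigma<1$ and $\theta>-\sigma$, defines the Pitman–Yor process $\mathrm{PYP}(\sigma,\theta,P_0)$ (Pitman and Yor 1997; Ishwaran and James 2001). We write

$$
\bar G(x)=P\{(x,\infty)\},\qquad \bar G_0(x)=P_0\{(x,\infty)\},\qquad x^*=\sup\{x:\bar G_0(x)>0\}.
$$

The case of main interest is $x^*=\infty$, but a finite endpoint is allowed. Except in the remark on the Dirichlet process that ends Appendix C, we assume $0<\sigma<1$ and put $p=1/\sigma>1$. For small $t>0$ and real $r$, the envelopes are

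$$
L(t)=t^{p}\{\log|\log t|\}^{1-p},\qquad U_r(t)=t^{p}|\log t|^{rp}. \tag{1.2}
$$

### 1.2 Preview of the argument

The following informal picture guides the proof. The $j$th atom has weight of order $j^{-p}$, and it exceeds $x$ with probability $t=\bar G_0(x)$. The first atom to do so typically has index about $1/t$, so $\bar G(x)$ is typically of order $t^p$.

The envelopes reflect how early and how late this first atom can come. Occasionally its index is as small as $1/(t|\log t|)$, and its weight alone is then of order $U_1(t)$. Occasionally its index exceeds $m=t^{-1}\log|\log t|$, and the atoms after the $m$th then contribute about $t\,m^{1-p}=L(t)$.

### 1.3 On heavy tails and M-variation

An eventually positive measurable function $f$ is regularly varying with index $-\alpha$, written $f\in\mathrm{RV}_{-\alpha}$, if $f(\lambda x)/f(x)\to\lambda^{-\alpha}$ as $x\to\infty$ for each $\lambda>0$. In that case $\log f(x)/\log x\to-\alpha$ (Bingham et al. 1989, Section 1.3). Following Gil-Leyva et al. (2026), a tail function is M-varying, or belongs to $\mathrm{MV}_{-\alpha}$, if it eventually lies between two members of $\mathrm{RV}_{-\alpha}$. These notions are needed only for Corollary 1.

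### 1.4 Outline

Section 2 reviews the subordinator approach and states the two propositions that replace it. Section 3 states the main results, and Section 4 contains closing remarks. All proofs are in the Appendix.

## 2 Representations and bounds

### 2.1 Approaches based on normalized subordinators

For $\theta=0$ the envelopes are a consequence of three substantial results:

1. the identification of the stick-breaking weights with the normalized jumps of a stable subordinator, in size-biased order (Perman et al. 1992);
2. the integral test for upper functions of that subordinator (Khintchine 1938);
3. its law of the iterated logarithm (Fristedt 1964; Fristedt and Pruitt 1971).

Gil-Leyva et al. (2026) pass to general $\theta$ through inequalities for the incomplete beta function, transport maps, couplings that add or delete an atom, and five cases, one of them an induction.

A quicker passage is available. For each $\theta>-\sigma$, the law of $\mathrm{PYP}(\sigma,\theta,P_0)$ is absolutely continuous with respect to that of $\mathrm{PYP}(\sigma,0,P_0)$ (Pitman and Yor 1997; James 2013, Section 2), so almost sure statements carry over. Gil-Leyva et al. themselves mention James (2013) as a possible source of shortcuts. That deduction is brief, but it requires the change-of-measure theorem and still leaves all the analysis of the tail to results 2 and 3. The proof below uses none of these four results.

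### 2.2 Independent weights

If $\nu_j\sim\mathsf{Be}(1-\sigma,\theta+j\sigma)$ and $s_j=1+\theta+(j-1)\sigma$, then

$$
\mathrm E\nu_j=\frac{1-\sigma}{s_j},\qquad \mathrm E\nu_j^2=\frac{(1-\sigma)(2-\sigma)}{s_j(s_j+1)}.
$$

Hence every Pitman–Yor process with $\sigma>0$ satisfies

$$
\mathrm E\nu_j=\frac{p-1}{j}+O(j^{-2}),\qquad \mathrm E\nu_j^2=O(j^{-2}). \tag{2.1}
$$

This is all we use about the beta distribution. The precision $\theta$ affects only the error terms, which is why no division into cases arises.

Let $V_1,V_2,\dots$ be iid uniform on $(0,1)$ and independent of the proportions. Without changing the law of $P$, we take $\xi_j=\inf\{x\ge0:\bar G_0(x)\le V_j\}$, so that

$$
\bar G(x)=\sum_{j=1}^\infty\pi_j\mathbb 1\{V_j<\bar G_0(x)\}. \tag{2.2}
$$

We compare (2.2) with a sum of independent terms,

$$
Y(t)=\sum_{j=1}^\infty w_j\mathbb 1\{V_j<t\},\qquad w_j=j^{1-p}\nu_j,\qquad 0<t<1.
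$$

**Proposition 1 (Reduction to independent weights)** *Assume (2.1). There are constants $c,C\in(0,\infty)$ such that*

$$
\mathrm E w_j\le Cj^{-p},\qquad \Pr(w_j\ge cj^{-p})\ge c,\qquad j\ge1. \tag{2.3}
$$

*Moreover, almost surely, $W=\lim_{j\to\infty}\pi_j/w_j$ exists in $(0,\infty)$ and*

$$
\lim_{x\uparrow x^*}\frac{\bar G(x)}{Y\{\bar G_0(x)\}}=W. \tag{2.4}
$$

The two bounds in (2.3) suffice to find the envelopes of $Y$.

**Proposition 2 (Envelopes for independent weights)** *Assume (2.3).*

(a) *Let $h:(0,1)\to(0,\infty)$ be continuous and nondecreasing, and put $I(h)=\int_0^1h(t)^{-\sigma}\,\mathrm dt$. Almost surely, $\limsup_{t\downarrow0}Y(t)/h(t)$ equals $0$ if $I(h)<\infty$, and equals $\infty$ if $I(h)=\infty$.*

(b) *Almost surely, $0<\liminf_{t\downarrow0}Y(t)/L(t)<\infty$.*

## 3 Statement of main results

### 3.1 Right tail

The two propositions combine to give Theorem 1 of Gil-Leyva et al. (2026).

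**Theorem 1 (Pitman–Yor envelopes)** *Let $P\sim\mathrm{PYP}(\sigma,\theta,P_0)$, with $0<\sigma<1$, $\theta>-\sigma$ and $P_0$ non-atomic on $\mathbb R_+$. Let $L$ and $U_r$ be as in (1.2). There is a random variable $\kappa$ with values in $(0,\infty)$ such that, almost surely,*

$$
\liminf_{x\uparrow x^*}\frac{\bar G(x)}{L\{\bar G_0(x)\}}=\kappa,
\qquad
\limsup_{x\uparrow x^*}\frac{\bar G(x)}{U_r\{\bar G_0(x)\}}=
\begin{cases}0,&r>1,\\ \infty,&r\le1.\end{cases}
$$

Their Corollary 1, and their Theorem 2 for $\sigma>0$, follow at once.

**Corollary 1** *In the setting of Theorem 1, let $r>1$. Almost surely,*

$$
\tfrac12\kappa\, L\{\bar G_0(x)\}\le\bar G(x)\le U_r\{\bar G_0(x)\} \tag{3.1}
$$

*eventually as $x\uparrow x^*$. If also $\bar G_0\in\mathrm{RV}_{-\alpha}$ with $\alpha>0$, then almost surely $\bar G\in\mathrm{MV}_{-\alpha/\sigma}$ and, for every $\varepsilon>0$,*

$$
x^{\alpha/\sigma-\varepsilon}\bar G(x)\to0,\qquad x^{\alpha/\sigma+\varepsilon}\bar G(x)\to\infty,\qquad x\to\infty .
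$$

### 3.2 Tails of other stick-breaking processes

The same proof gives a more general statement.

**Theorem 2 (Envelopes under two moment conditions)** *Let $P$ be as in (1.1), with non-atomic centering and independent proportions satisfying (2.1) for some $p=1/\sigma>1$. Then the conclusions of Theorem 1 and Corollary 1 hold. Moreover, for $h$ as in Proposition 2(a), almost surely,*

$$
\limsup_{x\uparrow x^*}\frac{\bar G(x)}{h\{\bar G_0(x)\}}=
\begin{cases}0,&I(h)<\infty,\\ \infty,&I(h)=\infty.\end{cases}
$$

For example, Theorem 2 applies to $\nu_j\sim\mathsf{Be}(a,\theta+jd)$ for any $a,d>0$ and $\theta>-d$, with $\sigma=d/(a+d)$. The Pitman–Yor proportions are those with $a+d=1$.

## 4 Closing remarks

Theorem 1, like the original statement, does not specify $\kappa$. Our proof shows that $\kappa=kW$, where $k=\liminf_{t\downarrow0}Y(t)/L(t)$. Changing finitely many pairs $(w_j,V_j)$ does not affect $Y$ near zero, so $k$ is deterministic by Kolmogorov's zero–one law. Our estimates bound $k$ but do not evaluate it, whereas the subordinator approach supplies the sharp constant in the stable case.

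Gil-Leyva et al. (2026) raise the problem of understanding the tails of general stick-breaking processes. Theorem 2 covers those with independent proportions obeying (2.1). Dependent proportions and other rates of decay are not treated here.

## Appendix

### Appendix A. Auxiliary facts

Besides Markov's inequality and monotone and dominated convergence, the proof of Theorem 1 uses the following facts (e.g., Kallenberg 2002, Chapters 3–4).

- *Borel–Cantelli lemmas.* If $\sum_n\Pr(A_n)<\infty$, then almost surely only finitely many $A_n$ occur. If the sum diverges and the events are independent, then almost surely infinitely many occur.
- *Kolmogorov's convergence criterion.* A series of independent random variables converges almost surely if the series of their means and of their variances both converge.
- *Paley–Zygmund inequality.* If $X\ge0$ and $0<\mathrm EX^2<\infty$, then $\Pr(X\ge\frac12\mathrm EX)\ge(\mathrm EX)^2/(4\,\mathrm EX^2)$.

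Several steps of Appendix B have classical antecedents, although each is proved in full. For Pitman–Yor weights, the existence of $W$ is known (Pitman 2006, Lemma 3.11; see also Arbel et al. 2019). Sums of jumps placed at uniform times have exchangeable increments, and their paths were studied by Kallenberg (1974). Reading upper functions from single jumps is familiar for subordinators (e.g., Fristedt 1967), and our truncation is the one used for the Marcinkiewicz–Zygmund strong law. A Laplace transform bound along a geometric sequence is the standard way to obtain lower functions (e.g., Fristedt and Pruitt 1971). Finally, the recurrence of the events $A_n$ below is a weak form of the iterated logarithm law for sample extremes (Barndorff-Nielsen 1961).

### Appendix B. Proofs on independent weights

#### Proof of Proposition 1

By (2.1), the positive sequence $j\,\mathrm E\nu_j$ is bounded away from $0$ and $\infty$, and $j^2\,\mathrm E\nu_j^2$ is bounded. Since $w_j=j^{-p}(j\nu_j)$, the first bound in (2.3) is immediate, and the second follows from the Paley–Zygmund inequality for $j\nu_j$.

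Also by (2.1), the series $\sum_j\{\nu_j-(p-1)/j\}$ and $\sum_j\nu_j^2$ converge almost surely: the first by Kolmogorov's criterion, and the second because its mean is finite. As $\nu_j<1$ and $\log(1-v)=-v+O(v^2)$ for $v\to0$, the series $\sum_j\{\log(1-\nu_j)+(p-1)/j\}$ converges too. Since $\sum_{i<j}1/i-\log j$ has a finite limit, exponentiating gives

$$
\frac{\pi_j}{w_j}=j^{p-1}\prod_{i<j}(1-\nu_i)\longrightarrow W\in(0,\infty)\quad\text{a.s.}
$$

In particular the product tends to zero, so the $\pi_j$ sum to one.

Almost surely $\sum_jw_j<\infty$ and $\inf_jV_j=0$, so $0<Y(t)<\infty$ for all $t$. By (2.2), with $t=\bar G_0(x)$, the ratio $\bar G(x)/Y(t)$ is a weighted average of the numbers $\pi_j/w_j$ over the indices with $V_j<t$. The least such index tends to infinity as $t\downarrow0$, because every $V_j$ is positive. This proves (2.4). □

#### Proof of Proposition 2

**(a)** Consider the independent variables $Z_j=w_j/h(V_j)$.

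*Convergent integral.* For $y>0$, the first bound in (2.3) gives

$$
\sum_{j}\mathrm E\min(1,w_j/y)\le\int_0^\infty\min(1,Cs^{-p}/y)\,\mathrm ds=\frac{(C/y)^\sigma}{1-\sigma}.
$$

Setting $y=h(v)$ and integrating over $v\in(0,1)$, we obtain

$$
\mathrm E\sum_j\min(1,Z_j)\le \frac{C^\sigma I(h)}{1-\sigma}<\infty .
$$

Thus $\sum_jZ_j<\infty$ almost surely. By the monotonicity of $h$ and dominated convergence,

$$
\frac{Y(t)}{h(t)}\le\sum_jZ_j\mathbb 1\{V_j<t\}\longrightarrow0,\qquad t\downarrow0 .
$$

*Divergent integral.* Fix $K\in\mathbb N$. The second bound in (2.3) gives

$$
\sum_j\Pr(Z_j\ge K)\ge c\sum_j\Pr\{(c/K)^\sigma h(V_1)^{-\sigma}\ge j\}=\infty,
$$

because $h(V_1)^{-\sigma}$ has mean $I(h)=\infty$. So, almost surely, $Z_j\ge K$ for infinitely many $j$. Along these indices $h(V_j)\le w_j\le j^{1-p}\to0$, and hence $V_j\to0$. For each such $j$,

$$
\frac{Y(t)}{h(t)}\ge \frac{w_j}{h(t)}\longrightarrow Z_j\ge K\qquad\text{as } t\downarrow V_j .
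$$

Therefore $\limsup_{t\downarrow0}Y(t)/h(t)\ge K$ almost surely, for every $K$.

**(b)** *The lower limit is positive.* Put $b=c(1-e^{-c})$. For $j\le m$, the variable $m^pw_j\mathbb 1\{V_j<t\}$ is at least $c$ with probability at least $ct$, by (2.3). Independence then gives

$$
\mathrm E\,e^{-m^pY(t)}\le(1-bt)^m\le e^{-bmt}.
$$

For $n\ge2$, take $t=e^{-n}$ and $m=\lceil3b^{-1}e^n\log n\rceil$. By Markov's inequality,

$$
\Pr\{Y(e^{-n})\le m^{-p}\log n\}\le n\cdot n^{-3}=n^{-2}.
$$

Hence, almost surely, for all large $n$,

$$
Y(e^{-n})>m^{-p}\log n\sim(b/3)^pL(e^{-n}).
$$

For $e^{-n}\le t\le e^{1-n}$, monotonicity gives $Y(t)\ge Y(e^{-n})$ and $L(t)\le L(e^{1-n})\sim e^pL(e^{-n})$. Thus $\liminf_{t\downarrow0}Y(t)/L(t)\ge\{b/(3e)\}^p>0$.

*The lower limit is finite.* For $n\ge2$, put $t_n=e^{-n^2}$ and $m_n=\lceil t_n^{-1}\log n\rceil$, with $m_1=0$, and define

$$
A_n=\{V_j\ge t_n\text{ for all }j\le m_n\},\qquad B_n=\{V_j\ge t_n\text{ for all }m_{n-1}<j\le m_n\}.
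$$

The $B_n$ are independent, with $\Pr(B_n)\ge(1-t_n)^{m_n}\sim1/n$. Also, $\Pr(B_n\setminus A_n)\le m_{n-1}t_n=O(e^{-2n}\log n)$ is summable. By the two Borel–Cantelli lemmas, almost surely infinitely many $A_n$ occur.

On $A_n$, the sum $Y(t_n)$ equals $R_n=\sum_{j>m_n}w_j\mathbb 1\{V_j<t_n\}$. Since $L(t_n)=t_n^p(2\log n)^{1-p}$, the first bound in (2.3) gives

$$
\mathrm ER_n\le\frac{C\,t_n\,m_n^{1-p}}{p-1}\le C'L(t_n),\qquad C'=\frac{2^{p-1}C}{p-1}.
$$

Fix $N\ge2$, and let $\tau$ be the first $n\ge N$ for which $A_n$ occurs; it is finite almost surely. The event $\{\tau=n\}$ depends only on $V_1,\dots,V_{m_n}$, so it is independent of $R_n$. Therefore

$$
\mathrm E\inf_{0<t\le t_N}\frac{Y(t)}{L(t)}\le\mathrm E\frac{Y(t_\tau)}{L(t_\tau)}=\sum_{n\ge N}\Pr(\tau=n)\frac{\mathrm ER_n}{L(t_n)}\le C'.
$$

Let $N\to\infty$. By monotone convergence, $\liminf_{t\downarrow0}Y(t)/L(t)$ has mean at most $C'$, so it is finite almost surely. □

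### Appendix C. Proofs of main results

#### Proof of Theorems 1 and 2

In both theorems (2.1) holds, so Propositions 1 and 2 apply. Since $P_0$ is non-atomic, $t=\bar G_0(x)$ decreases continuously to $0$ as $x\uparrow x^*$. By (2.4), the lower and upper limits of $\bar G(x)/f\{\bar G_0(x)\}$ are therefore $W$ times those of $Y(t)/f(t)$, for any function $f$ that is positive near zero.

With $f=L$, Proposition 2(b) gives the lower envelope. With $f=h$, Proposition 2(a) gives the integral test. Finally, take $h(t)=U_r\{\min(t,\delta)\}$, where $\delta\in(0,1)$ is so small that $U_r$ increases on $(0,\delta]$. Near zero $h(t)^{-\sigma}=1/(t|\log t|^r)$, so $I(h)<\infty$ exactly when $r>1$. This gives the upper envelope. The next proof uses only the two envelopes, so it also applies in the setting of Theorem 2. □

#### Proof of Corollary 1

The bounds (3.1) hold because the lower limit exceeds $\kappa/2$ and the upper limit is less than $1$. If $\bar G_0\in\mathrm{RV}_{-\alpha}$, then $|\log\bar G_0(x)|\sim\alpha\log x$. The logarithmic factors in (3.1) are thus slowly varying, and both bounds belong to $\mathrm{RV}_{-\alpha/\sigma}$. Hence $\bar G\in\mathrm{MV}_{-\alpha/\sigma}$ and $\log\bar G(x)/\log x\to-\alpha/\sigma$, which gives the two limits. □

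#### Remark on the Dirichlet process

For $\sigma=0$ and $\theta>0$, Gil-Leyva et al. (2026) quote the exponential thinness of the tail from Doss and Sellke (1982). It too can be read from (2.2).

Fix $1<s<r$, put $t=\bar G_0(x)$, and let $T=\min\{j:V_j<t\}$, so that $T\to\infty$ as $t\downarrow0$. By the first Borel–Cantelli lemma, almost surely $V_j\ge1/\{j(\log j)^s\}$ for all large $j$. For small $t$ this gives $T(\log T)^s>1/t$, and so $T\ge1/(t|\log t|^s)$. The variables $-\log(1-\nu_i)$ are now iid with mean $1/\theta$. By the strong law of large numbers, almost surely,

$$
\bar G(x)\le\prod_{i<T}(1-\nu_i)=e^{-\{1+o(1)\}T/\theta}\le\exp\left\{-\frac1{\bar G_0(x)\,|\log\bar G_0(x)|^r}\right\}
$$

eventually as $x\uparrow x^*$.
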